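\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\de}{\Delta}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of the error bounds ad infinitum for the generalized simplex gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hare, Jarry-Bolduc and Planiden bounded the limiting error of the generalized simplex gradient on a grid that fills a hyperrectangle or a ball. We derive both bounds from one least-squares inequality, with smaller constants that remain bounded as the dimension grows. We also recover their formula for the limit over a hyperrectangle and correct their formula for the limit over a ball.
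\end{abstract}

\section{Introduction}

Many algorithms in Derivative-Free Optimization replace the gradient of the objective function by an estimate built from function values \cite{AH}. A standard estimate is the simplex gradient, the slope of the affine function that interpolates $n+1$ values \cite{Kelley}. The \emph{generalized simplex gradient} (GSG) uses least squares instead of interpolation, and so accepts any number $N$ of sample points \cite{CSV,Regis}.

The classical error bound for the GSG contains a factor $\sqrt N$, which raises the question of what happens as the sample points fill a fixed region. Intervals are treated in \cite{BHJ}. For $n\geq2$, Hare, Jarry-Bolduc and Planiden \cite{HJP} give two \emph{error bounds ad infinitum}: one for a hyperrectangle with the reference point at a vertex, and one for a ball with the reference point at the centre. For the hyperrectangle, they evaluate and invert the Gram matrix of a special finite grid, pass to arbitrary sample points by a perturbation argument, verify by matrix multiplication that linear functions are reproduced, and find a norm from a characteristic polynomial. For the ball, they use Jacobian weights and integrals of monomials.

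We prove both bounds without these computations. Divided by $N$, the normal equations are Riemann sums, so the limit of the GSG is itself a least-squares fit. Its error is the fit of a Taylor remainder, and a fit cannot increase the mean square. The bound for the hyperrectangle follows in one line. For the ball, we average over one polar coordinate at a time.

One statement of \cite{HJP} needs correction.\footnote{Our numbering and comments refer to the arXiv version of April 2021. We have not compared it with the journal version.} A polar grid is not uniformly distributed by volume, and Example \ref{ex:counter} shows that the formula for the limit in \cite[Thm.~5.6]{HJP} fails on that grid. The error bound deduced from it is nevertheless true. We prove the bound both for the actual limit and for the vector given by that formula.

The basic tools are not new. In one variable, Lanczos \cite{Lanczos} obtained an integral formula as the limit of least-squares slopes by means of Riemann sums; see \cite[\S\S3.6--3.8]{DK}, which also explains the roles of projection and symmetry. Our Lemma \ref{lem:fit} is the integral form of the argument behind the classical bounds for finite samples \cite{CSV,Regis,HJPc}. The grids, and the separation of the Taylor polynomial from its remainder, are those of \cite{HJP}. Estimators that average over uniformly distributed directions are also well studied \cite{BCCS}. Our contribution is the short route through these tools, together with Lemma \ref{lem:sphere}, which handles the non-uniform directions of the polar grid. The proofs use no result from the works cited.

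Section \ref{sec:prel} contains the notation and two general lemmas. Section \ref{sec:rect} finds the limit over a hyperrectangle, and Section \ref{sec:error} bounds its error. The ball is the subject of Section \ref{sec:ball}, and Section \ref{sec:conc} closes with a consequence and some questions.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

As in \cite{HJP}, we take $n\geq2$. Vectors carry the Euclidean norm and matrices the induced norm. We write $\id$ for the identity matrix, $e_j$ for its $j$th column, $\ones$ for the vector of ones, and $B_n(x^0;r)$ for the closed ball of radius $r$ about $x^0$. Tuples such as $(a,y)\in\R\times\R^{n-1}$ are read as column vectors. Expectation is denoted by $\E$. A function is $\mathcal C^k$ \emph{near} a set if it is $\mathcal C^k$ on an open neighbourhood of that set.

\subsection{Definitions and minor results}

Given a function $f$ and a reference point $x^0$, we write
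\[
f_0(x)=f(x^0+x)-f(x^0).
\]

\begin{definition}[Generalized simplex gradient]
For $S=[s^1\ \cdots\ s^N]\in\R^{n\times N}$, the GSG of $f$ at $x^0$ is
\[
\nabla_sf(x^0;S)=(S^\dagger)^\top\,[f_0(s^1)\ \cdots\ f_0(s^N)]^\top,
\]
where $S^\dagger$ is the Moore--Penrose pseudoinverse. If $SS^\top$ is invertible, then $(S^\dagger)^\top=(SS^\top)^{-1}S$.
\end{definition}

Both sampling schemes of \cite{HJP} are instances of the next definition.

\begin{definition}[Grid]
Let $P\subset\R^n$ be a compact hyperrectangle with nonempty interior, and let $\Phi:P\to\R^n$ be continuous. Divide the $i$th side of $P$ into $N_i$ equal parts, and choose any point $p^j$ in each of the $N=N_1\cdots N_n$ closed cells. We call $S=[\Phi(p^1)\ \cdots\ \Phi(p^N)]$ a \emph{grid} for $\Phi$.
\end{definition}

The symbol $\lim$ will mean that every $N_i$ tends to infinity, at arbitrary rates and with arbitrary choices of the $p^j$. In the bounds ad infinitum, $\de_S$ is the limiting radius of the grid,
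\[
\de_S=\lim\max_j\|s^j\|=\max_{p\in P}\|\Phi(p)\|,
\]
which is the value used in the proofs of \cite{HJP}.

\begin{definition}[Least-squares slope]
Let $X$ be a random vector with values in a compact set $\Omega\subset\R^n$, and suppose that $M_X=\E[XX^\top]$ is invertible. For continuous $F:\Omega\to\R$, define
\[
G_X(F)=M_X^{-1}\,\E[XF(X)].
\]
\end{definition}

\begin{lemma}\label{lem:limit}
Let $S$ be a grid for $\Phi$, and let $X=\Phi(U)$ with $U$ uniform on $P$. If $M_X$ is invertible and $f_0$ is continuous on $\Phi(P)$, then
\[
\lim\nabla_sf(x^0;S)=G_X(f_0).
\]
\end{lemma}
\begin{proof}
Riemann sums of continuous functions on $P$ converge, so
\[
\frac1NSS^\top=\frac1N\sum_{j=1}^Ns^j(s^j)^\top\to M_X,
\qquad
\frac1N\sum_{j=1}^Ns^jf_0(s^j)\to\E[Xf_0(X)].
\]
The first average is therefore eventually invertible, and its inverse tends to $M_X^{-1}$. The GSG is that inverse applied to the second average.
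\end{proof}

\begin{lemma}\label{lem:fit}
The map $G_X$ is linear and has the following properties.
\begin{enumerate}
\item[(i)] If $F(x)=a^\top x$, then $G_X(F)=a$.
\item[(ii)] If $F$ is even and $-X$ has the same law as $X$, then $G_X(F)=0$.
\item[(iii)] If $g=G_X(F)$, then $g^\top M_Xg\leq\E[F(X)^2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Linearity and (i) are immediate, and (ii) holds because $xF(x)$ is odd. For (iii), the equation $\E[XF(X)]=M_Xg$ gives
\[
0\leq\E\big[(F(X)-g^\top X)^2\big]=\E[F(X)^2]-g^\top M_Xg.\qedhere
\]
\end{proof}

Finally, we recall Taylor's inequalities. Let $F$ be $\mathcal C^2$ near a convex set $\Omega$ containing $0$, and let $R_k$ be $F$ minus its Taylor polynomial of degree $k$ at $0$. If $\nabla F$ is $L$-Lipschitz on $\Omega$, then
\begin{equation}\label{eq:taylor1}
|R_1(x)|\leq\tfrac L2\|x\|^2\qquad(x\in\Omega).
\end{equation}
If $\nabla^2F$ is $L$-Lipschitz on $\Omega$, then
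\begin{equation}\label{eq:taylor2}
|R_2(x)|\leq\tfrac L6\|x\|^3,\qquad\|\nabla R_2(x)\|\leq\tfrac L2\|x\|^2\qquad(x\in\Omega).
\end{equation}

\section{The GSG over a hyperrectangle}\label{sec:rect}

Let $d=(\de_1,\dots,\de_n)$ have positive entries, and set
\[
R(x^0;d)=x^0+\prod_{i=1}^n[0,\de_i],\qquad D=\diag(\de_1,\dots,\de_n),\qquad\de=\de_1\cdots\de_n.
\]
In this section and the next, $S$ is a grid for the identity map on $R(0;d)$. Thus $X$ is uniform on $R(0;d)$ and $\de_S=\|d\|$. The coordinates of $X$ are independent, with means $\de_i/2$ and variances $\de_i^2/12$. Hence
\begin{equation}\label{eq:Mrect}
M_X=\tfrac1{12}D^2+\tfrac14dd^\top=\tfrac1{12}D(\id+3\ones\ones^\top)D.
\end{equation}
This identity yields the formula of \cite[Thm.~3.9]{HJP}.

\begin{theorem}[Limit over a hyperrectangle]\label{thm:rectlimit}
If $f$ is continuous on $R(x^0;d)$, then
\[
\lim\nabla_sf(x^0;S)=\frac{12}{\de}\,D^{-1}\Big(\id-\frac{3}{3n+1}\ones\ones^\top\Big)D^{-1}\int_{R(0;d)}x\,f_0(x)\,dx.
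\]
\end{theorem}
\begin{proof}
Since $\ones^\top\ones=n$, the inverse of $\id+3\ones\ones^\top$ is $\id-\frac3{3n+1}\ones\ones^\top$. Apply \eqref{eq:Mrect} and Lemma \ref{lem:limit}.
\end{proof}

\section{Error bound ad infinitum over a hyperrectangle}\label{sec:error}

The error bound does not require the explicit inverse. In the following theorem, the rightmost expressions are the bounds of \cite[Thm.~4.4]{HJP}.

\begin{theorem}[Error bound over a hyperrectangle]\label{thm:recterror}
Let $f$ be $\mathcal C^2$ near $R(x^0;d)$, let $L_{\nabla f}$ be the Lipschitz constant of $\nabla f$ on $R(x^0;d)$, and let $\de_{\min}=\min_i\de_i$. Then
\[
\big\|\lim\nabla_sf(x^0;S)-\nabla f(x^0)\big\|
\leq L_{\nabla f}\frac{\de_S^2}{\de_{\min}}
\leq\frac32\sqrt n\,L_{\nabla f}\frac{\de_S^2}{\de_{\min}}.
\]
For a hypercube,
\[
\big\|\lim\nabla_sf(x^0;S)-\nabla f(x^0)\big\|
\leq\sqrt n\,L_{\nabla f}\de_S
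\leq\frac{2n+1}2L_{\nabla f}\de_S.
\]
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:limit} and \ref{lem:fit}(i), the error is $g=G_X(R_1)$, where $R_1(x)=f_0(x)-\nabla f(x^0)^\top x$. We have $\|X\|\leq\de_S$ and $\E\|X\|^2=\de_S^2/3$. Therefore \eqref{eq:Mrect}, Lemma \ref{lem:fit}(iii) and \eqref{eq:taylor1} give
\[
\frac{\de_{\min}^2}{12}\|g\|^2\leq g^\top M_Xg\leq\frac{L_{\nabla f}^2}4\,\E\|X\|^4\leq\frac{L_{\nabla f}^2\de_S^4}{12}.
\]
This is the first claim. For a hypercube, substitute $\de_{\min}=\de_S/\sqrt n$.
\end{proof}

\section{The GSG over a ball}\label{sec:ball}

Define unit vectors $W_n\in\R^n$ recursively by
\[
W_2=(\cos\theta,\sin\theta),\qquad W_n=(\cos\phi,\;W_{n-1}\sin\phi)\quad(n\geq3),
\]
where $\theta\in[0,2\pi]$ and each step introduces a new angle $\phi\in[0,\pi]$. The polar grid of \cite{HJP} is the grid for $\Phi=\rho W_n$ on $P=[0,r]\times[0,2\pi]\times[0,\pi]^{n-2}$. Throughout this section $S$ is such a grid, so $\de_S=r$. The associated random vector is $X=\rho W_n$, where $\rho$ and the angles are independent and uniform on their intervals.

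The substitutions $\theta\mapsto\theta+\pi\pmod{2\pi}$ and $\phi\mapsto\pi-\phi$ show that $-W_n$ has the same law as $W_n$. For every angle, $\cos^2$ and $\sin^2$ have mean $1/2$, and $\sin\cos$ has mean $0$. Hence
\begin{equation}\label{eq:Mball}
M_{W_2}=\frac12\id,\qquad
M_{W_n}=\frac12\begin{bmatrix}1&0\\0&M_{W_{n-1}}\end{bmatrix},\qquad
M_X=\frac{r^2}3M_{W_n}.
\end{equation}

\begin{theorem}[Limit over a ball]\label{thm:balllimit}
If $f$ is continuous on $B_n(x^0;r)$, then
\[
\lim\nabla_sf(x^0;S)=G_{W_n}(\bar f),\qquad\text{where}\quad
\bar f(y)=\frac3{r^3}\int_0^r\rho\,f_0(\rho y)\,d\rho.
\]
\end{theorem}
\begin{proof}
Averaging over $\rho$ first gives $\E[Xf_0(X)]=\frac{r^2}3\E[W_n\bar f(W_n)]$. Apply \eqref{eq:Mball} and Lemma \ref{lem:limit}.
\end{proof}

The least eigenvalue of $M_{W_n}$ is $2^{1-n}$, so a single use of Lemma \ref{lem:fit}(iii) would give an exponentially large constant. We use it only for the first coordinate, and reach the others by averaging over one angle.

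\begin{lemma}\label{lem:sphere}
Let $F$ be $\mathcal C^2$ near $B_n(0;1)$, with $\nabla^2F$ $L$-Lipschitz on that ball. Let $m_n=\min\{2n-3,\,8\}$. Then
\[
\|G_{W_n}(F)-\nabla F(0)\|\leq\frac L4\sqrt{m_n}.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:fit}(i) and (ii), subtracting a polynomial of degree at most two from $F$ changes neither side. We may thus assume that $F=R_2$, so that $F$ satisfies \eqref{eq:taylor2} and $\nabla F(0)=0$. Put $g=G_{W_n}(F)$. Lemma \ref{lem:fit}(iii) gives
\begin{equation}\label{eq:bessel}
g^\top M_{W_n}g\leq L^2/36.
\end{equation}
We argue by induction on $n$. For $n=2$, \eqref{eq:bessel} gives $\|g\|^2\leq L^2/18\leq L^2/16$, as required.

Let $n\geq3$ and write $g=(g_1,g')$. In the same way, \eqref{eq:Mball} and \eqref{eq:bessel} give $g_1^2\leq L^2/16$. By the block form in \eqref{eq:Mball},
\[
g'=G_{W_{n-1}}(H),\qquad\text{where}\quad H(y)=2\,\E\big[\sin\phi\;F(\cos\phi,\,y\sin\phi)\big].
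\]
The point $(\cos\phi,y\sin\phi)$ lies in $B_n(0;1)$ when $\|y\|\leq1$, and $H$ is $\mathcal C^2$ near $B_{n-1}(0;1)$. Each differentiation in $y$ contributes a factor $\sin\phi$, as does the Lipschitz estimate. So $\nabla^2H$ is Lipschitz on $B_{n-1}(0;1)$ with constant $2L\,\E[\sin^4\phi]=3L/4$. Also, by \eqref{eq:taylor2},
\[
\|\nabla H(0)\|\leq2\,\E\big[\sin^2\phi\,\|\nabla F(\cos\phi,0)\|\big]\leq L\,\E[\sin^2\phi\cos^2\phi]=\frac L8.
\]
The induction hypothesis, applied to $H$, now yields
\[
\|g'\|\leq\frac{3L}{16}\sqrt{m_{n-1}}+\frac L8=\frac L4\Big(\frac34\sqrt{m_{n-1}}+\frac14\cdot2\Big).
\]
By convexity of the square, $\|g'\|^2\leq\frac{L^2}{16}(\frac34m_{n-1}+1)$. Adding $g_1^2$, we obtain
\[
\|g\|^2\leq\frac{L^2}{16}\Big(\frac34m_{n-1}+2\Big).
\]
The last bracket is at most $2n-3$ because $m_{n-1}\leq2n-5$, and at most $8$ because $m_{n-1}\leq8$.
\end{proof}

We can now bound the error. The constant stated in \cite[Thm.~5.10]{HJP} is
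\[
c_n=\frac{\sqrt n}{3\sqrt\pi}\,\eta,\qquad\text{where}\quad
\eta=\frac{\Gamma(\frac{n+4}2)}{\sqrt\pi\,\Gamma(\frac{n+3}2)}.
\]
Log-convexity of $\Gamma$ gives $\Gamma(t+\frac12)^2\leq\Gamma(t)\Gamma(t+1)=\Gamma(t+1)^2/t$ for $t>0$. Taking $t=(n+2)/2$, we find
\begin{equation}\label{eq:cn}
c_n^2\geq\frac{n(n+2)}{18\pi^2}.
\end{equation}

\begin{theorem}[Error bound over a ball]\label{thm:ballerror}
Let $f$ be $\mathcal C^2$ near $B_n(x^0;r)$, and let $\nabla^2f$ be Lipschitz on that ball with constant $L_H$. (Such a constant exists whenever $f$ is $\mathcal C^3$ near the ball.) Then
\[
\big\|\lim\nabla_sf(x^0;S)-\nabla f(x^0)\big\|
\leq\frac3{20}\sqrt{m_n}\,L_H\de_S^2
\leq c_nL_H\de_S^2.
\]
In particular, the error is at most $0.43\,L_H\de_S^2$ in every dimension.
\end{theorem}
\begin{proof}
Differentiating under the integral sign shows that $\bar f$ is $\mathcal C^2$ near the unit ball, that $\nabla\bar f(0)=\nabla f(x^0)$, and that $\nabla^2\bar f$ is Lipschitz on the unit ball with constant
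\[
\frac{3L_H}{r^3}\int_0^r\rho^4\,d\rho=\frac35L_Hr^2.
\]
Theorem \ref{thm:balllimit} and Lemma \ref{lem:sphere} give the first inequality. For the second, note that $n(n+2)=4(2n-3)+(n-3)^2+3\geq4m_n$. Since $81\pi^2<800$, \eqref{eq:cn} gives $c_n^2\geq2m_n/(9\pi^2)\geq9m_n/400$.
\end{proof}

Both error bounds are now proved. It remains to compare Theorem \ref{thm:balllimit} with \cite[Thm.~5.6]{HJP}, according to which the limit is
\begin{equation}\label{eq:vol}
g_{\rm vol}=\frac{2\pi}{V_{n+2}}\int_{B_n(0;r)}x\,f_0(x)\,dx.
\end{equation}
Here $V_k$ is the volume of a $k$-dimensional ball of radius $r$. This vector is the least-squares slope for sampling by volume, and it also obeys the stated bound.

\begin{proposition}\label{prop:vol}
Let $f$ be as in Theorem \ref{thm:ballerror}, and let $Y$ be uniform on $B_n(0;r)$. Then $g_{\rm vol}=G_Y(f_0)$ and $\|g_{\rm vol}-\nabla f(x^0)\|\leq c_nL_Hr^2$.
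\end{proposition}
\begin{proof}
We have $\E\|Y\|^k=nr^k/(n+k)$, so $M_Y=\frac{r^2}{n+2}\id$ by rotational symmetry. The standard identity $V_{n+2}=2\pi r^2V_n/(n+2)$ gives the first claim. By Lemma \ref{lem:fit} and \eqref{eq:taylor2}, the error is $G_Y(R_2)$, with $R_2$ the remainder of $f_0$, and
\[
\|G_Y(R_2)\|^2\leq\frac{n+2}{r^2}\cdot\frac{L_H^2}{36}\,\E\|Y\|^6=\frac{n(n+2)}{36(n+6)}L_H^2r^4.
\]
Since $36(n+6)>18\pi^2$, the second claim follows from \eqref{eq:cn}.
\end{proof}

The next example shows that \eqref{eq:vol} is not the limit on the polar grid.

\begin{example}\label{ex:counter}
Let $f(x)=x_1\|x\|^2$ and $x^0=0$. Each of $X$ and $Y$ has the form $\tau W$, with a radius $\tau$ independent of a unit vector $W$. For such a vector,
\[
G_{\tau W}(f)=\big(\E[\tau^2]M_W\big)^{-1}\E[\tau^4]M_We_1=\frac{\E[\tau^4]}{\E[\tau^2]}\,e_1.
\]
Consequently,
\[
\lim\nabla_sf(0;S)=\frac35r^2e_1,\qquad g_{\rm vol}=\frac{n+2}{n+4}r^2e_1,
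\]
and these differ for every $n\geq2$.
\end{example}

The discrepancy arises in \cite[\S5]{HJP}, where the diagonal matrix $J$ of Jacobian weights is inserted by means of an identity $SJ=KS$ with $K\in\R^{n\times n}$. That identity would make each nonzero column of $S$ an eigenvector of $K$, with its weight as eigenvalue. This is impossible, since there are columns on a common ray with different weights.

\section{Conclusion and open questions}\label{sec:conc}

Treating the limit of the GSG as a least-squares fit gives both error bounds of \cite{HJP} without evaluating any finite-grid sum. For the hyperrectangle, the constant $\frac32\sqrt n$ becomes $1$. For the ball, the constant $c_n$, which grows linearly with $n$, becomes a smaller one that never exceeds $0.43$.

It is asked in \cite[\S6]{HJP} whether one can pass to the limit in the classical bound $\frac12L\sqrt N\,\|S^\dagger\|\max_j\|s^j\|^2$. For a fixed Lipschitz constant $L$, one can do so on both grids, because the proof of Lemma \ref{lem:limit} shows that
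\[
N\|S^\dagger\|^2=\big\|(SS^\top/N)^{-1}\big\|\to\|M_X^{-1}\|.
\]

We have not determined the best constants in Theorems \ref{thm:recterror} and \ref{thm:ballerror}. It would also be useful to know which centrally symmetric distributions of directions admit a second-order bound that is independent of the dimension.

\end{document}
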